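# Learning the Representation Once: Adversarial Low-Rank MDPs with Changing Transitions and Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study low-rank MDPs in which an adaptive adversary chooses a new linear loss in every episode and replaces the transitions at up to $K-1$ unannounced times. Only an unknown feature map from a class $\Phi$ stays fixed. Existing bandit-feedback guarantees for adversarial low-rank MDPs require fixed transitions, and restarting after each change pays for feature learning $K$ times. We show that it needs to be paid for only once. There is a model-free learner with regret
$$\widetilde O\Big(d^2H^2\sqrt{A\,(K+\log|\Phi|)\,T}\Big)$$
for rank $d$, horizon $H$, $A$ actions and $T$ episodes. The dependence on $K$, $\log|\Phi|$ and $T$ is optimal up to logarithmic factors. Successive transitions need not be related, and each may last too briefly to reveal the features. If the transitions drift by a total amount $B$, the extra regret scales as $B^{1/3}T^{2/3}$, independently of $|\Phi|$. Our learner is computationally inefficient. We also show that any learner that accesses $\Phi$ through optimization oracles on visited states has worst-case regret $\Omega(\sqrt{KT\log|\Phi|})$.

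## 1 Introduction

In a low-rank Markov decision process (MDP), the transition probabilities factor as $P(x'\mid x,a)=\phi^\star(x,a)^\top\mu(x')$ and both factors are unknown (Agarwal et al., 2020). A *model-free* learner is given a class $\Phi$ containing $\phi^\star$ and no class for $\mu$. This is a standard model of representation learning in reinforcement learning (RL).

A learned representation is most useful when it can be reused after the task changes. Liu et al. (2024) studied changing losses under bandit feedback and obtained $T^{2/3}$ regret. Their algorithms explore first and optimize afterwards, and they ask for methods that learn the representation during play. In their work and its follow-ups (Liu et al., 2025a,b), the transitions never change, so all past transition data remain valid.

A new task often brings new dynamics and new observations as well as a new loss. In a low-rank MDP this means a new $\mu$. An initial exploration phase is then insufficient, because a later task may live on states never seen before. Restarting at each of $K$ changes costs $\sqrt{KT\log|\Phi|}$, which is vacuous when tasks last fewer than $\log|\Phi|$ episodes. Transfer guarantees avoid this cost by assuming that the new task lies in the span of earlier ones (Cheng et al., 2022; Agarwal et al., 2023).

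We show that sharing $\phi^\star$ is enough. Table 1 summarizes the results, and Appendix A discusses related work.

**Table 1.** Low-rank MDPs with adversarial linear losses, unknown features and bandit feedback. Factors $\mathrm{poly}(d,H,A,\log T)$ are omitted, and $\Upsilon$ is a class containing $\mu$.

| Transitions | Result | Learner | Regret |
|---|---|---|---|
| Fixed | Liu et al. (2024) | Model-free | $T^{2/3}\log\lvert\Phi\rvert$ |
| Fixed | Liu et al. (2025a) | Model-based | $\sqrt{T\log(\lvert\Phi\rvert\lvert\Upsilon\rvert)}$ |
| $K$ pieces | **Theorem 3.1** | Model-free | $\sqrt{(K+\log\lvert\Phi\rvert)T}$ |
| Total drift $B$ | **Corollary 3.2** | Model-free | $\sqrt{(K+\log\lvert\Phi\rvert)T}+B^{1/3}T^{2/3}$ |
| $K$ pieces | **Theorem 4.1** | Any | $\Omega(\sqrt{(K+\log\lvert\Phi\rvert)T})$ |
| $K$ pieces | **Theorem 4.2** | Oracle on visited states | $\Omega(\sqrt{KT\log\lvert\Phi\rvert})$ |

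- **Additive cost of representation learning (Theorem 3.1).** The bound holds against an adaptive adversary and a switching comparator chosen in hindsight. Suppose tasks last $m$ episodes on average. Once $K\ge\log|\Phi|$, the regret per episode is $\widetilde O(d^2H^2\sqrt{A/m})$, even if $m\ll\log|\Phi|$. The case $K=1$ gives $\sqrt T$ regret in the model-free setting of Liu et al. (2024).

- **Transitions that change in every episode (Corollary 3.2).** The cost of gradual drift does not involve the size of $\Phi$.

- **Optimality and an oracle barrier (Theorems 4.1 and 4.2).** The sum $K+\log|\Phi|$ is necessary. Learners built on least-squares or min–max oracles over collected data must pay the product, however many oracle calls they make.

## 2 Preliminaries

The state space $\mathcal X$ is countable, the action set $\mathcal A$ has $A$ elements, the horizon is $H$, and every episode starts at $x_1$. The learner knows a finite class $\Phi$ of feature maps $\phi=(\phi_h)_{h\in[H]}$, where $\phi_h:\mathcal X\times\mathcal A\to\mathbb R^d$ and $\|\phi_h(x,a)\|\le1$.

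**Definition 2.1 (Low-rank model).** A model is a triple $M=(\phi,\mu,g)$ with $\phi\in\Phi$ such that
$$P_h(x'\mid x,a)=\phi_h(x,a)^\top\mu_{h+1}(x')\quad(h<H),\qquad \ell_h(x,a)=\phi_h(x,a)^\top g_h\quad(h\le H)$$
are transition kernels and $[0,1]$-valued losses. We require $\|g_h\|\le\sqrt d$ and $\|\sum_xf(x)\mu_h(x)\|\le\sqrt d$ for all $f:\mathcal X\to[0,1]$.

For a Markov policy $\pi$, we write $\mathbb E^{M,\pi}$ for expectation over trajectories, $d_h^{M,\pi}$ for the occupancy at layer $h$, and $V^M(\pi)=\mathbb E^{M,\pi}\sum_h\ell_h(x_h,a_h)$.

**Protocol.** The adversary first fixes $\phi^\star\in\Phi$. In episode $t\in[T]$ it chooses a model $M^t=(\phi^\star,\mu^t,g^t)$ based on all earlier episodes. The learner simultaneously chooses a policy $\pi^t$. It then observes one trajectory and the losses along that trajectory. Define
$$\mathrm{drift}_t=\max_h\sup_{x,a}\|P^t_h(\cdot\mid x,a)-P^{t-1}_h(\cdot\mid x,a)\|_1 .$$

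**Assumption 2.2 ($(K,\zeta)$-restricted adversary).** On every history, $[T]$ can be split into at most $K$ intervals $[t_1,t_2]$, each satisfying $\sum_{t_1<t\le t_2}\mathrm{drift}_t\le\zeta$. The learner knows $K\ge 1$ and $\zeta\in[0,1]$, but not the intervals.

The main case is $\zeta=0$, which allows $K-1$ arbitrary replacements of the transitions. The losses may always change in every episode.

**Regret.** We bound
$$\mathrm{Reg}_T=\mathbb E\Big[\sum_{t=1}^TV^{M^t}(\pi^t)-\inf_{\pi^\circ_1,\dots,\pi^\circ_T}\sum_{t=1}^TV^{M^t}(\pi^\circ_t)\Big],$$
where the infimum is over all sequences of Markov policies with at most $K-1$ switches.

**Other notation.** We assume $T\ge2$ and set
$$\iota=\log(2dHT),\qquad \Lambda=K+\log|\Phi|+\zeta^2T .$$
The notation $O(\cdot)$ hides absolute constants, and $\widetilde O(\cdot)$ also hides powers of $\iota$. For a real-valued function $v$, $[v]$ is $v$ clipped to $[0,1]$. We write $(P_hf)(x,a)=\sum_{x'}P_h(x'\mid x,a)f(x')$ and $\mathrm{Hel}^2(P,Q)=\sum_o(\sqrt{P(o)}-\sqrt{Q(o)})^2$. Ties between actions are broken in a fixed order.

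## 3 Model-free Learning with Changing Transitions

We construct a learner for an arbitrary known prior over adversaries. The minimax theorem then gives one learner with the same guarantee against every adversary. The prior is only a proof device and is not an assumption of the theorem.

### 3.1 Algorithm Description

**Observations.** The learner replaces each observed loss by a Bernoulli variable $r_h$ with that mean. The observation in episode $t$ is $o^t=(x^t_h,a^t_h,r^t_h)_{h\in[H]}$, and the history is $\mathcal H^t=(\pi^i,o^i)_{i\le t}$. A deterministic adversary $\omega$ consists of $\phi^\star$ and a map from histories to models. Fix a finitely supported prior over such adversaries, and let
$$p_t(\phi)=\mathbb P(\phi^\star=\phi\mid\mathcal H^{t-1}).$$

**Policies.** Let $\Theta\ni0$ be a $1/T$-net of the ball of radius $3H\sqrt d$ in $\mathbb R^d$, with $\log|\Theta|=O(d\iota)$. For a tuple $\Psi=(\psi^i)$ of at most four members of $\Phi$, let
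$$\mathcal L_h(\Psi)=\Big\{(x,a)\mapsto\textstyle\sum_i\psi^i_h(x,a)^\top\theta_i:\ \theta_i\in\Theta\Big\}.$$
Any function of this form with $\|\theta_i\|\le3H\sqrt d$ is uniformly within $4/T$ of a member of $\mathcal L_h(\Psi)$, which we call its *rounding*.

Let $\mathcal B$ be the set of powers of two in $[1/T,2H]$, and put $\mathrm{gap}_u(x,a)=u(x,a)-\min_{a'}u(x,a')$. For $b\in\mathcal B$, the rule $q_{u,b}(\cdot\mid x)$ gives each non-greedy action probability $b/\big(A(b+\mathrm{gap}_u(x,a))\big)$. The greedy action receives the remainder. Hence
$$\frac1{q_{u,b}(a\mid x)}\le A\Big(1+\frac{\mathrm{gap}_u(x,a)}b\Big),\qquad \sum_aq_{u,b}(a\mid x)\,\mathrm{gap}_u(x,a)\le b. \tag{1}$$
Let $q_{u,0}$ be the greedy rule. Define $\Pi(\Psi)$ as the set of policies with $\pi_h=q_{u_h,b_h}$ for some $u_h\in\mathcal L_h(\Psi)$ and $b_h\in\mathcal B\cup\{0\}$. Let $\Pi_0(\Psi)$ be the subset with all $b_h=0$. The learner uses the finite set $\Pi=\bigcup_\Psi\Pi(\Psi)$.

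**Windows.** A union bound over $\Phi$ would cost $\log|\Phi|$ after every change of the transitions. We avoid it by requiring accuracy only for features drawn from the posterior. Such features cannot overfit a stretch of data unless their posterior weight grew substantially during that stretch.

Split time greedily into *phases*: a new phase starts at $t$ if including $t$ would take the drift within the current phase above $\zeta$. There are at most $K$ phases. Call $t$ a *reset* if it starts a phase, or if
$$p_t(\phi^\star)>T^3p_s(\phi^\star)\quad\text{for some } s<t \text{ at or after the previous reset.} \tag{2}$$
Let $t_0\le t$ be the latest reset. The *window start* $\tau_t$ is the unique integer in $[t_0,t]$ divisible by the largest power of two. It is a function of $(\omega,\mathcal H^{t-1})$.

The following quantities measure how poorly the current window covers a policy. With $0/0=0$ and a sufficiently large absolute constant $C_1$, set
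$$\chi_t(\omega,\pi)=\sum_{h,x,a}\frac{d_h^{M^t,\pi}(x,a)^2}{d_h^{M^t,\pi}(x,a)+\sum_{i=\tau_t}^{t-1}d_h^{M^i,\pi^i}(x,a)},$$
$$\kappa_t(\omega,\pi)=C_1H\big(d\iota+(t-\tau_t)\zeta^2\big)\chi_t(\omega,\pi)+C_1H^2/T^2.$$

**Information.** Let $\mathcal N_t$ be the set of joint laws of $(\omega,\pi^\circ)$ under which $\omega$ follows its posterior given $\mathcal H^{t-1}$ and $\pi^\circ\in\Pi_0(\phi^\star)$. Put $Y=(\tau_t,\phi^\star,\pi^\circ)$.

For a law $\nu$ of $(\omega,\pi^\circ)$, let $\mathsf P^\pi$ be the law of the observation obtained by drawing $\omega$ from $\nu$ and running $\pi$ in $M^t$. Define $\mathsf P^\pi_y$ in the same way from $\nu(\cdot\mid Y=y)$, and set
$$I_\nu(\pi)=\mathbb E_{Y\sim\nu}\,\mathrm{Hel}^2(\mathsf P^\pi_Y,\mathsf P^\pi).$$
The variable $Y$ does not contain $\mu^t$, whose entropy may be arbitrarily large.

> **Algorithm 1: Learner for a given prior**
>
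> Set $\gamma=\sqrt{T/(A\Lambda)}$. For $t=1,\dots,T$:
>
> 1. Compute the posterior of $\omega$ given $\mathcal H^{t-1}$.
> 2. Choose $\sigma^t$ attaining
> $$\min_{\sigma\in\Delta(\Pi)}\max_{\nu\in\mathcal N_t}\ \mathbb E_{\pi\sim\sigma}\mathbb E_{(\omega,\pi^\circ)\sim\nu}\Big[V^{M^t}(\pi)-V^{M^t}(\pi^\circ)-\gamma\big(A\,I_\nu(\pi)+\kappa_t(\omega,\pi)\big)\Big]. \tag{3}$$
> 3. Draw $\pi^t\sim\sigma^t$, run it, and record $o^t$.

**Exploration.** The main step is to show that the value of (3) is small. Given $Y$, the current loss may be correlated with the part of $\mu^t$ that is still unknown, and large importance weights on states would amplify this correlation. We therefore reach each layer with spanner policies, which have bounded coefficients. Large weights are placed only on a single action whose probability is known exactly. Both kinds of exploration are scaled by inverse gaps in a sampled reference MDP.

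### 3.2 Algorithm Guarantee

**Theorem 3.1.** For every $\Phi$, $T$, $K$ and $\zeta$, there is a learner such that, against every adaptive adversary satisfying Assumption 2.2,
$$\mathrm{Reg}_T= O\Big(d^2H^2\iota^3\sqrt A\,\Big(\sqrt{(K+\log|\Phi|)\,T}+\zeta T\Big)\Big).$$

The proof is in Appendix B.

**Corollary 3.2.** Suppose that $\sum_{t\ge2}\mathrm{drift}_t\le B$ on every history, for a known $B\in(0,T]$. Against comparators with at most $K-1$ switches, some learner has regret
$$\widetilde O\Big(d^2H^2\sqrt A\,\big(\sqrt{(K+\log|\Phi|)T}+B^{1/3}T^{2/3}\big)\Big).$$

**Proof.** Take $\zeta=(B/T)^{1/3}$. The greedy partition has at most $1+B/\zeta$ phases. Apply Theorem 3.1 with $K+\lceil B/\zeta\rceil$ in place of $K$. ∎

## 4 Lower Bounds

Both lower bounds use $d=H=A=2$, $\zeta=0$ and oblivious adversaries. The first follows from standard bandit constructions.

**Theorem 4.1.** For all $K,n\ge1$ and $T\ge\max\{K,n\}$, there is a class with $|\Phi|=2^n$ on which every learner has worst-case regret $\Omega(\sqrt{(K+n)T})$.

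Call a learner *local* if it accesses $\Phi$ only through the following oracle. Given a set $S$ of visited states, the oracle returns some subclass $\Phi_S\subseteq\Phi$ that has the same set of restrictions to $S\times\mathcal A$ as $\Phi$. The returned maps may be evaluated anywhere.

Any least-squares or min–max problem on collected data can be solved from $\Phi_S$. Local learners therefore include the oracle-efficient model-free algorithms of Mhammedi et al. (2023) and Liu et al. (2024).

**Theorem 4.2.** Let $K\ge1$, $n\ge\max\{1,\log_2K\}$ and $T\ge Kn$. For every local learner there are a class with $\log_2|\Phi|\le2n$, a valid oracle and an adversary such that $\mathrm{Reg}_T=\Omega(\sqrt{KnT})$. This holds even if the changes are announced and the comparator is a single policy.

For example, when $K=n$ and $T=n^2$, local learners have linear regret, whereas Theorem 3.1 gives $\widetilde O(T^{3/4})$. Both proofs are in Appendix C.

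## 5 Conclusion

In low-rank MDPs with a shared feature map, the costs of changing transitions and of representation learning add, even with adaptive losses and bandit feedback. The guarantee is statistical. It holds in expectation, and the learner comes from a minimax argument and needs to know $K$ and $\zeta$. We have not optimized the powers of $d$ and $H$. It remains open whether an oracle that samples from $\Phi$, rather than optimizing over it, supports an efficient algorithm with the additive bound.

## Appendix A: Related Work

**Adversarial losses with fixed transitions.** Zhao et al. (2023) introduced adversarial low-rank MDPs under full information, and Liu et al. (2024) treated bandit feedback. Liu et al. (2025a) obtained $\sqrt T$ regret with a model class. Liu et al. (2025b) gave model-free bounds for general transition structures, but require known loss features. With known features, efficient $\sqrt T$ algorithms are available (Liu et al., 2026; Levy et al., 2026).

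**Changing transitions.** Restart and sliding-window methods (Wei and Luo, 2021; Feng et al., 2023) multiply the amount of change by the complexity of the function class. They also count loss changes as nonstationarity. Cheng et al. (2023) allow both low-rank factors to drift, whereas we keep $\phi^\star$ fixed. They assume a model class, full-information rewards and reachability, and they do not charge exploration episodes.

**Shared representations.** Cheng et al. (2022) and Agarwal et al. (2023) transfer a frozen representation under span and reachability assumptions. The latter show that such transfer can fail with only online access. This is consistent with Theorem 3.1, whose learner keeps updating and may spend the $\log|\Phi|$ cost in any task. For linear bandits, Duong et al. (2026) study sequential tasks without diversity assumptions.

**Techniques.** We use Bayesian duality with information-theoretic analysis (Russo and Van Roy, 2016; Bubeck et al., 2015). Objective (3) is modeled on those of Foster et al. (2022), Xu and Zeevi (2023) and Liu et al. (2025a,b). Inverse gap weighting is due to Abe and Long (1999), and Foster et al. (2021) combine it with experimental design. The potential $\chi_t$ follows Xie et al. (2023). The change of measure in Lemma B.3 resembles max-information arguments (Dwork et al., 2015). Hiding later hypotheses from an oracle, as in Theorem 4.2, is an idea from online learning lower bounds (Hazan and Koren, 2016; Attias et al., 2025).

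## Appendix B: Proof of Theorem 3.1 (Model-Free, Changing Transitions)

Until the last step, $\omega$ is drawn from a fixed finitely supported prior and the learner runs Algorithm 1.

### B.1 Bounding the Number of Windows

**Lemma B.1.**

(a) For each $t$, the variable $\tau_t$ has at most $1+\log_2T$ possible values.

(b) Episodes $\tau_t,\dots,t$ lie in one phase, and $p_t(\phi^\star)\le T^3p_{\tau_t}(\phi^\star)$.

(c) Each nonempty set $\{t:\tau_t=s\}$ is an interval starting at $s$, called a window. The expected number of windows is $O(\iota(K+\log|\Phi|))$.

**Proof.** Part (a) holds because $\tau_t=2^k\lfloor t/2^k\rfloor$ for some $k\le\log_2T$. Part (b) follows from the definition of a reset.

At a reset, $\tau_t=t$. Between resets, $\tau_t$ changes only by jumping to $t$, and each jump increases the power of two dividing it. Each reset therefore produces at most $1+\log_2T$ windows. At most $K$ resets start a phase, so it remains to count resets of type (2).

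Conditionally on $\phi^\star=\phi$, the process $1/p_t(\phi)$ is a nonnegative supermartingale. By Ville's inequality and a union bound over $s$, with probability at least $1-1/T$,
$$p_t(\phi^\star)\ge p_s(\phi^\star)/T^2\quad\text{for all }s\le t.$$
On this event, let $t$ be a reset of type (2), and let $t'$ be the previous one, or $t'=1$ if there is none. For some $s\ge t'$,
$$p_t(\phi^\star)>T^3p_s(\phi^\star)\ge Tp_{t'}(\phi^\star).$$
So there are at most $\log(1/p_1(\phi^\star))/\log T$ such resets. Their expected number is at most $1+\log|\Phi|/\log T$. ∎

**Lemma B.2.** $\mathbb E\sum_t\kappa_t(\omega,\pi^t)=O(d^2H^2A\iota^3\Lambda)$.

**Proof.** Fix a window $\mathcal W$ starting at $s$, and let $\rho_h(x)=\max_{t\in\mathcal W}d_h^{M^t,\pi^t}(x)$. For $h\ge2$,
$$\rho_h(x)\le\sup_{x',a'}P^s_{h-1}(x\mid x',a')+\sum_{t\in\mathcal W\setminus\{s\}}\sup_{x',a'}\big|(P^t_{h-1}-P^{t-1}_{h-1})(x\mid x',a')\big|.$$
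Apply Lemma D.1 to the range of $\phi^\star_{h-1}$. Each supremum is at most twice the sum of the corresponding values at $d$ fixed pairs $(x',a')$. Summing over $x$ gives $\sum_x\rho_h(x)\le2d(1+\zeta)\le4d$. This bound also holds for $h=1$.

Fix $(h,x,a)$. Write $d_t=d_h^{M^t,\pi^t}(x,a)$, $N_t=\sum_{i=s}^td_i$ and $\rho=\rho_h(x)$. Then
$$\sum_{t\in\mathcal W}\frac{d_t^2}{N_t}\le\sum_{t\in\mathcal W}d_t\min\Big\{1,\frac\rho{N_t}\Big\}\le\int_0^{T\rho}\min\{1,\rho/z\}\,dz=\rho(1+\log T).$$
Hence $\sum_{t\in\mathcal W}\chi_t(\omega,\pi^t)=O(dHA\iota)$. The window contributes $O\big(dH^2A\iota\,(d\iota+|\mathcal W|\zeta^2)\big)$ to the sum of the $\kappa_t$. Sum over windows and apply Lemma B.1(c). ∎

### B.2 Bounding the Transition Error

For $u,v\in\mathcal L_h(\Psi)$, let $a_{u,v}(x)$ maximize
$$[v](x,a)-\mathrm{gap}_u(x,a)/32$$
over $a$, and let $\mathcal X_{u,v}$ be the set of states where the maximum is positive. The test class $\mathcal F_h(\Psi)$ consists of the functions
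$$x\mapsto\sum_aq_{u,b}(a\mid x)\,[w](x,a)\qquad\text{and}\qquad x\mapsto\mathbb I\{x\in\mathcal X_{u,v}\}\,[w](x,a_{u,v}(x)),$$
where $u,v,w\in\mathcal L_h(\Psi)$ and $b\in\mathcal B\cup\{0\}$. These functions take values in $[0,1]$, and $\log|\mathcal F_h(\Psi)|=O(d\iota)$. Define
$$\mathrm{err}_\Psi(M,M',\pi)=\max_h\max_{F\in\mathcal F_h(\Psi)}\big|\mathbb E^{M,\pi}F(x_h)-\mathbb E^{M',\pi}F(x_h)\big|\le1.$$

Fix $t$ and $\mathcal H^{t-1}$, and let $c_s=\mathbb P(\tau_t=s\mid\mathcal H^{t-1})$. If $c_s>0$, draw $\omega_1,\dots,\omega_4$ independently from the posterior conditioned on $\tau_t=s$. Let $M_1,\dots,M_4$ be their models in episode $t$, and let $\Psi$ be the tuple of their feature maps. Let $\delta_s$ be the probability that the following statement fails:
$$\mathrm{err}_\Psi(M_i,M_j,\pi)^2\le\kappa_t(\omega_i,\pi)\quad\text{for all }i,j\in[4]\text{ and }\pi\in\Pi(\Psi). \tag{4}$$
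If $c_s=0$, put $\delta_s=0$. Finally, set $\delta^t=\sum_sc_s^2\delta_s$.

**Lemma B.3.** $\mathbb E\,\delta^t\le2T^{-3}$.

**Proof.** *Concentration for a fixed tuple.* Fix $s\le t$ and $\Psi$. For $h<H$, $F\in\mathcal F_{h+1}(\Psi)$ and $w\in\mathcal L_h(\Psi)$, define
$$L(w)=\sum_{i=s}^{t-1}\big([w](x^i_h,a^i_h)-F(x^i_{h+1})\big)^2,\qquad L_\omega=\sum_{i=s}^{t-1}\big((P^i_hF)(x^i_h,a^i_h)-F(x^i_{h+1})\big)^2,$$
$$m_\omega(w)=\sum_{i=s}^{t-1}\mathbb E^{M^i,\pi^i}\big[([w]-P^i_hF)^2(x_h,a_h)\big].$$
Call $\omega$ *typical for $\Psi$* if, for all such $h,F,w$,
$$|L(w)-L_\omega-m_\omega(w)|\le m_\omega(w)/2+\beta. \tag{5}$$

Let $X_i$ be the $i$-th term of $L(w)-L_\omega$, and let $m_i$ be the $i$-th term of $m_\omega(w)$. Given $(\omega,\mathcal H^{i-1},\pi^i)$, we have $|X_i|\le1$, $\mathbb EX_i=m_i$ and $\mathbb EX_i^2\le4m_i$. Since $e^z\le1+z+z^2$ for $|z|\le1$, the variable $\exp\big((\pm(X_i-m_i)-m_i/2)/8\big)$ has conditional mean at most one. Markov's inequality and a union bound give, for a suitable $\beta=O(d\iota)$,
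$$\mathbb P(\omega\text{ is not typical for }\Psi\mid\omega,\mathcal H^{s-1})\le T^{-17}. \tag{6}$$

*Typicality implies (4).* Suppose that $\omega,\omega'$ are typical for $\Psi$, that their feature maps belong to $\Psi$, and that both have $\tau_t=s$. Let $M,M'$ be their current models, with kernels $P,P'$. Put $\bar\beta=d\iota+(t-s)\zeta^2$.

Let $w,w'$ be roundings of $P_hF$ and $P'_hF$. By Lemma B.1(b), both $m_\omega(w)$ and $m_{\omega'}(w')$ are at most $(t-s)(\zeta+4/T)^2=O(\bar\beta)$. Applying (5) twice for each adversary gives
$$m_\omega(w')/2\le L(w')-L(w)+O(\bar\beta),\qquad 0\le L(w)-L(w')+O(\bar\beta).$$
Adding these gives $m_\omega(w')=O(\bar\beta)$. Using the drift bound once more,
$$\sum_{i=s}^{t-1}\mathbb E^{M^i,\pi^i}\big[(P'_hF-P_hF)^2\big]=O(\bar\beta),$$
where the $M^i$ are the models of $\omega$. By Cauchy–Schwarz, for every $\pi$,
$$\mathbb E^{M,\pi}|P_hF-P'_hF|=O\Big(\sqrt{\bar\beta\,\chi_{t,h}(\omega,\pi)}\Big), \tag{7}$$
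where $\chi_{t,h}$ is the layer-$h$ part of $\chi_t$.

Now take $\pi\in\Pi(\Psi)$ and $F\in\mathcal F_h(\Psi)$. Set $U_h=F$ and $U_k(x)=\sum_a\pi_k(a\mid x)(P'_kU_{k+1})(x,a)$ for $k<h$. By the low-rank structure, each $U_k$ is within $4/T$ of a member of $\mathcal F_k(\Psi)$. Telescoping and (7) give
$$\big|\mathbb E^{M,\pi}F-\mathbb E^{M',\pi}F\big|=\Big|\sum_{k<h}\mathbb E^{M,\pi}(P_k-P'_k)U_{k+1}\Big|=O\Big(\sqrt{H\bar\beta\chi_t(\omega,\pi)}+H/T\Big).$$
For large enough $C_1$, statement (4) therefore holds whenever all four samples are typical for $\Psi$.

*Change of measure.* By Lemma B.1(b),
$$\mathbb P(\phi^\star=\phi\mid\mathcal H^{t-1},\tau_t=s)\le T^3p_s(\phi)/c_s .$$
By symmetry of the four samples,
$$c_s^4\delta_s\le4T^9\sum_{\psi^2,\psi^3,\psi^4}p_s(\psi^2)p_s(\psi^3)p_s(\psi^4)\;\mathbb P\big(\omega\text{ is not typical for }(\phi^\star,\psi^2,\psi^3,\psi^4)\mid\mathcal H^{t-1}\big).$$
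Since $p_s$ is determined by $\mathcal H^{s-1}$, inequality (6) gives $\mathbb E[c_s^4\delta_s]\le4T^{-8}$. As $\delta_s\le1$, it follows that $\mathbb E[c_s^2\delta_s]\le\mathbb E\sqrt{c_s^4\delta_s}\le2T^{-4}$. Sum over $s$. ∎

### B.3 Bounding the Regret for a Common Window

Fix $t$, $\mathcal H^{t-1}$, $\nu\in\mathcal N_t$ and $s$ with $c_s>0$. Let $\nu_s$ be $\nu$ conditioned on $\tau_t=s$. Below, $\mathbb E_{\nu,\sigma}$ means that $(\omega,\pi^\circ)\sim\nu$ and $\pi\sim\sigma$ are independent.

**Lemma B.4.** For every $\alpha\ge8dH/T$ there is $\sigma_s\in\Delta(\Pi)$ such that
$$\mathbb E_{\nu_s,\sigma_s}\big[V^{M^t}(\pi)-V^{M^t}(\pi^\circ)\big]\le O\big(\iota\alpha+d^2H^2\mathcal E_s/\alpha\big),$$
where $\mathcal E_s=\mathbb E_{\nu_s,\sigma_s}[A\,I_{\nu_s}(\pi)+\kappa_t(\omega,\pi)]+\delta_s$.

**Proof.** The claim is trivial for $\alpha\ge H$. Otherwise, at the cost of a factor of two, assume $\alpha\in\mathcal B$.

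Draw $(\omega_i,\pi^\circ_i)_{i\in[4]}$ independently from $\nu_s$. Denote their models by $M_i$, their labels by $Y_i$, and their feature maps by $\Psi=(\psi^1,\dots,\psi^4)$. Under $\nu_s$, define the mean losses
$$\ell_y=\mathbb E[\ell^{M^t}\mid Y=y],\qquad\bar\ell=\mathbb E[\ell^{M^t}].$$
Since $y$ specifies a feature map, $\ell_y$ is linear in that map, with coefficient norm at most $\sqrt d$.

Let $W(\pi;\ell)$ be the value of $\pi$ under the transitions of $M_3$ and loss $\ell$. The *reference MDP* has these transitions and loss $\ell_{Y_4}$. With infima over all Markov policies, set
$$\Delta(\pi)=W(\pi;\ell_{Y_4})-\inf_{\pi'}W(\pi';\ell_{Y_4}),\qquad \bar W=\inf_{\pi'}W(\pi';\bar\ell),\qquad \bar\Delta(\pi)=W(\pi;\bar\ell)-\bar W.$$

**Step 1: The exploration distribution.** Let $u_h\in\mathcal L_h(\psi^3,\psi^4)$ round the optimal $Q$-function of the reference MDP. For each level $b\in\mathcal B$ with $b\ge\alpha$, let
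$$\Pi_b=\{\pi\in\Pi_0(\psi^3,\psi^4):\Delta(\pi)\le b\}.$$
This set is nonempty by Lemma D.2.

For $h\ge2$, the state occupancy $d_h^{M_3,\pi}$ is a linear function of $\mathbb E^{M_3,\pi}\psi^3_{h-1}\in\mathbb R^d$. Lemma D.1 therefore gives $\tilde\pi_{h,b,1},\dots,\tilde\pi_{h,b,d}\in\Pi_b$ such that
$$d_h^{M_3,\pi}(x)\le\sum_{j=1}^dd_h^{M_3,\tilde\pi_{h,b,j}}(x)\quad\text{for all }\pi\in\Pi_b\text{ and }x\in\mathcal X. \tag{8}$$
For $h=1$, any choice satisfies (8).

Let $\pi_{h,b,j}$ follow $\tilde\pi_{h,b,j}$ before layer $h$, use $q_{u_h,b}$ at layer $h$, and be greedy for $u$ afterwards. By (1) and Lemma D.2,
$$\Delta(\pi_{h,b,j})\le2b+8H/T\le3b.$$
Let $\xi$ be the law of $\pi_{h,b,j}$ when $h$ and $j$ are uniform and $b$ has probability proportional to $1/b$. Each triple has probability at least $\alpha/(2dHb)$, and $\mathbb E_\xi\Delta=O(\iota\alpha)$. The distribution $\xi$ depends only on $(M_3,Y_4)$. Set
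$$\sigma_s=\tfrac12\,\mathrm{Law}(\pi^\circ_2)+\tfrac12\,\mathbb E[\xi],\qquad J=\alpha+d^2H^2\mathcal E_s/\alpha.$$

Write $e_i(\pi)=\mathrm{err}_\Psi(M_i,M_3,\pi)$. For $i\in\{1,2\}$ and $\pi'\sim\xi$,
$$\mathbb E\,e_i(\pi')^2\le2\mathcal E_s,\qquad\mathbb E\,e_i(\pi^\circ_2)^2\le2\mathcal E_s. \tag{9}$$
To see this, apply (4) with a sample that is independent of the policy. Use $\omega_i$ for $e_i(\pi')$, $\omega_1$ for $e_1(\pi^\circ_2)$, and $\omega_3$ for $e_2(\pi^\circ_2)$. In each case the law of the policy is at most $2\sigma_s$.

**Step 2: Detecting differences between losses.** Let $D_h=\ell_{Y_1,h}-\ell_{Y_2,h}$. We claim that
$$\mathbb E\sup_\pi\Big\{\sum_h\mathbb E^{M_3,\pi}|D_h(x_h,a_h)|-\Delta(\pi)/8\Big\}\le O(J), \tag{10}$$
where the supremum is over all Markov policies.

Condition on $(Y_1,Y_2,M_3,Y_4)$, which determines $\Psi$. Let $v_h$ round $D_h$. Abbreviate $\mathcal X_h^+=\mathcal X_{u_h,v_h}$ and $a^+_h=a_{u_h,v_h}$, and put
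$$G_h(x)=\mathbb I\{x\in\mathcal X^+_h\}\,[v_h](x,a_h^+(x)).$$
Then $G_h\in\mathcal F_h(\Psi)$. By the definition of $a_h^+$, we have $[v_h](x,a)\le G_h(x)+\mathrm{gap}_{u_h}(x,a)/32$ for all $(x,a)$. Lemma D.2 gives
$$\sum_h\mathbb E^{M_3,\pi}(D_h)_+\le\sum_h\mathbb E^{M_3,\pi}G_h+\Delta(\pi)/32+O(H/T). \tag{11}$$

Fix $\pi'=\pi_{h,b,j}$, and define
$$\Gamma=\mathbb E^{M_3,\pi'}G_h,\qquad\eta=\mathrm{Hel}^2(\mathsf P^{\pi'}_{Y_1},\mathsf P^{\pi'}_{Y_2}),\qquad\bar e=\mathbb E[e_1(\pi')+e_2(\pi')\mid Y_1,Y_2,M_3,Y_4].$$
Consider the statistic
$$S=\frac{\mathbb I\{x_h\in\mathcal X^+_h,\ a_h=a^+_h(x_h)\}\;r_h}{q_{u_h,b}(a_h\mid x_h)},$$
and let $\mathsf E_i$ denote expectation under $\mathsf P^{\pi'}_{Y_i}$.

In model $M_i$, the mean of $S$ is $\mathbb E^{M_i,\pi'}\big[\mathbb I\{x_h\in\mathcal X_h^+\}\,\ell_h^{M_i}(x_h,a_h^+(x_h))\big]$. The integrand is within $4/T$ of a test function. Replacing the transitions by those of $M_3$ thus changes the mean by at most $e_i(\pi')+8/T$. After this replacement, averaging over $M_i$ given $Y_i$ turns $\ell^{M_i}$ into $\ell_{Y_i}$. On $\mathcal X_h^+$ we have $G_h(x)\le D_h(x,a_h^+(x))+4/T$. Therefore
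$$\Gamma\le\mathsf E_1S-\mathsf E_2S+\bar e+20/T.$$

On $\mathcal X_h^+$ we also have $\mathrm{gap}_{u_h}(x,a_h^+(x))\le32G_h(x)$. By (1),
$$\mathsf E_iS^2\le A\big(1+32(\Gamma+\bar e)/b\big).$$
Let $\lambda=1/(320dH)$. Lemma D.3 and the AM–GM inequality give
$$\mathsf E_1S-\mathsf E_2S\le2\sqrt{A\eta\,\big(b+32(\Gamma+\bar e)\big)/b}\le\lambda b+\frac{\Gamma+\bar e}2+\frac{A\eta}{\lambda b}.$$
Rearranging and using $3\bar e\le3\lambda b+\bar e^2/(\lambda b)$, we obtain
$$\Gamma\le5\lambda b+\frac{2A\eta+\bar e^2}{\lambda b}+\frac{40}T. \tag{12}$$

For $\pi\in\Pi_0(\psi^3,\psi^4)$, take the smallest level $b$ with $\pi\in\Pi_b$. Then $b\le\alpha+2\Delta(\pi)$. Sum (12) over $h$ and $j$, and use (8) and the lower bound on the probabilities under $\xi$. Since $5dH\lambda b=b/64$,
$$\sum_h\mathbb E^{M_3,\pi}G_h-\Delta(\pi)/32\le O\Big(\alpha+\frac{d^2H^2}\alpha\,\mathbb E_{\pi'\sim\xi}[A\eta+\bar e^2]\Big). \tag{13}$$

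Inequality (13) extends to all Markov policies. Indeed, maximizing its left side amounts to minimizing the costs $\ell_{Y_4,h}/32-P_h^{M_3}G_{h+1}$, with the second term absent at $h=H$. The optimal $Q$-functions of this problem are linear in $(\psi^3,\psi^4)$, with coefficient norms at most $2H\sqrt d$. By Lemma D.2, some policy in $\Pi_0(\psi^3,\psi^4)$ is optimal up to $8H/T\le\alpha$.

Now remove the conditioning. The labels $Y_1,Y_2$ are independent of $\xi$, so the triangle inequality for $\mathrm{Hel}$ gives $\mathbb E\eta\le8\,\mathbb E_{\sigma_s}I_{\nu_s}$. By (9), $\mathbb E\bar e^2\le8\mathcal E_s$. Hence (11) and (13) prove (10) with $(D_h)_+$ in place of $|D_h|$ and $\Delta/16$ in place of $\Delta/8$. Exchanging $Y_1$ and $Y_2$ and adding proves (10).

**Step 3: Comparing the reference loss with the mean loss.** Define
$$R_y=\sup_\pi\big\{|W(\pi;\ell_y)-W(\pi;\bar\ell)|-\bar\Delta(\pi)/4\big\}\in[0,H],$$
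which depends on $y$ and $M_3$. For all $\pi$,
$$\tfrac34\bar\Delta(\pi)-R_y\le W(\pi;\ell_y)-\bar W\le\tfrac54\bar\Delta(\pi)+R_y. \tag{14}$$
In particular, $|\inf_\pi W(\pi;\ell_y)-\bar W|\le R_y$. Taking $y=Y_4$ gives
$$\tfrac34\bar\Delta-2R_{Y_4}\le\Delta\le\tfrac54\bar\Delta+2R_{Y_4}. \tag{15}$$
Thus $\bar\Delta/4\ge\Delta/8-R_{Y_4}/4$. Since $\bar\ell=\mathbb E\,\ell_{Y_2}$, Jensen's inequality and (10) yield
$$\mathbb ER_{Y_1}\le O(J)+\tfrac14\mathbb ER_{Y_4}.$$
The variables $R_{Y_1},R_{Y_2},R_{Y_4}$ have the same law. Each therefore has mean $O(J)$.

**Step 4: The regret.** For $\pi\in\Pi(\Psi)$, the tests of the first type give
$$|V^{M_i}(\pi)-W(\pi;\ell^{M_i})|\le He_i(\pi)+8H/T.$$
For the policies in (9), the right side has mean $O(H\sqrt{\mathcal E_s}+H/T)=O(J)$. Use independence of the samples, (14), (15) and Step 3. With $\pi'\sim\xi$,
$$\begin{aligned}
\mathbb EV^{M_2}(\pi^\circ_2)&\ge\mathbb EW(\pi_2^\circ;\ell_{Y_2})-O(J)\ge\mathbb E\big[\bar W+\tfrac34\bar\Delta(\pi^\circ_2)\big]-O(J),\\
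\mathbb EV^{M_1}(\pi^\circ_2)&\le\mathbb E\big[\bar W+\bar\Delta(\pi^\circ_2)\big]+O(J),\\
\mathbb EV^{M_1}(\pi')&\le\mathbb E\big[\bar W+\bar\Delta(\pi')\big]+O(J)\le\mathbb E\bar W+O(\iota\alpha+J).
\end{aligned}$$
The quantity in the lemma equals
$$\tfrac12\mathbb EV^{M_1}(\pi^\circ_2)+\tfrac12\mathbb EV^{M_1}(\pi')-\mathbb EV^{M_2}(\pi^\circ_2).$$
The terms $\bar W$ cancel, and $\mathbb E\bar\Delta(\pi^\circ_2)\ge0$ has coefficient $-1/4$. The remainder is $O(\iota\alpha+J)$. ∎

### B.4 Bounding the Value of the Saddle Point

**Lemma B.5.** The value of (3) is at most $O(d^2H^2\iota^2/\gamma)+\gamma\delta^t$.

**Proof.** The objective is linear in $\sigma$. The law $\mathsf P^\pi$ is the same for every $\nu\in\mathcal N_t$. Thus $I_\nu(\pi)$ is the squared Hellinger distance between two laws of $(Y,o)$ that are both linear in $\nu$, namely $\nu(y)\mathsf P_y^\pi(o)$ and $\nu(y)\mathsf P^\pi(o)$. The objective is therefore concave and continuous in $\nu$. By Lemma D.4, it suffices to find a good $\sigma$ for each $\nu$.

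Let $\alpha\ge8dH/T$. Apply Lemma B.4 to each $\nu_s$ with parameter $\alpha/c_s$, and set $\sigma=\sum_sc_s\sigma_s$. Let $\mathsf P^\pi_{(s)}$ be the observation law under $\nu_s$. Convexity and the triangle inequality give
$$c_s\mathrm{Hel}^2(\mathsf P^\pi_{(s)},\mathsf P^\pi)\le I_\nu(\pi),\qquad c_sI_{\nu_s}(\pi)\le4I_\nu(\pi).$$
Also $c_s\mathbb E_{\nu_s}\kappa_t\le\mathbb E_\nu\kappa_t$. The value of a policy is the mean of $\sum_hr_h\in[0,H]$, so
$$c_s\big(\mathbb E_\nu V^{M^t}(\pi)-\mathbb E_{\nu_s}V^{M^t}(\pi)\big)\le c_sH\,\mathrm{Hel}(\mathsf P^\pi_{(s)},\mathsf P^\pi)\le\alpha+\frac{H^2}\alpha\,c_sI_\nu(\pi).$$
Average this over $\pi\sim\sigma_s$ and add $c_s$ times the bound of Lemma B.4. Summing over the $O(\iota)$ possible values of $s$ gives
$$\mathbb E_{\nu,\sigma}\big[V^{M^t}(\pi)-V^{M^t}(\pi^\circ)\big]\le C\iota^2\alpha+\frac{Cd^2H^2}\alpha\Big(\mathbb E_{\nu,\sigma}[A\,I_\nu+\kappa_t]+\delta^t\Big)$$
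for an absolute constant $C\ge8$. Take $\alpha=Cd^2H^2/\gamma$, which is allowed because $\gamma\le T$. ∎

### B.5 Bounding the Information Term

We first discretize the comparator. Its switch times and the phase starts cut $[T]$ into at most $2K$ intervals. On each interval, freeze the transitions at the first episode. This changes the value of any policy by at most $H^2\zeta$ per episode.

The frozen model with the interval's average loss has optimal $Q$-functions linear in $\phi^\star$, with coefficient norm at most $H\sqrt d$. Let $\pi^\circ_{1:T}$ be the best sequence in $\Pi_0(\phi^\star)$ with at most $2K$ pieces. By Lemma D.2, its total loss exceeds the infimum in $\mathrm{Reg}_T$ by at most $8H+2H^2\zeta T$.

Let $Z$ consist of $\phi^\star$, the phase starts and $\pi^\circ_{1:T}$. It is a function of $(\omega,\mathcal H^T)$, and its entropy satisfies
$$\mathrm{Ent}(Z)\le\log|\Phi|+O(KHd\iota).$$
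Let $\nu^t\in\mathcal N_t$ be the law of $(\omega,\pi^\circ_t)$ given $\mathcal H^{t-1}$.

**Lemma B.6.** $\mathbb E\sum_tI_{\nu^t}(\pi^t)\le4\,\mathrm{Ent}(Z)$.

**Proof.** The label $Y^t=(\tau_t,\phi^\star,\pi^\circ_t)$ is a function of $(Z,\mathcal H^{t-1})$. Because the adversary is adaptive, $Y^t$ may depend on $O^t=(\pi^t,o^t)$ even given $\omega$. Given $\mathcal H^{t-1}$, consider three laws of $(Y^t,O^t)$:

- $Q_1$ is the actual joint law.
- $Q_2$ draws $\omega$, then draws $Y^t$ and $O^t$ independently given $\omega$.
- $Q_3$ is the product of the marginals.

We have $\mathbb E_{\pi\sim\sigma^t}I_{\nu^t}(\pi)=\mathrm{Hel}^2(Q_2,Q_3)$. By Lemma D.3, this is at most $2\mathrm{KL}(Q_1\|Q_2)+2\mathrm{KL}(Q_1\|Q_3)$. Writing $\mathrm{MI}$ for mutual information, data processing gives
$$\mathbb E\,I_{\nu^t}(\pi^t)\le2\,\mathrm{MI}(Z;O^t\mid\omega,\mathcal H^{t-1})+2\,\mathrm{MI}(Z;O^t\mid\mathcal H^{t-1}).$$
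By the chain rule, each of the two mutual informations sums over $t$ to at most $\mathrm{Ent}(Z)$. ∎

### B.6 Putting It All Together

Given $\mathcal H^{t-1}$, the policy $\pi^t$ is independent of $\omega$. Evaluate (3) at $\nu=\nu^t$, apply Lemma B.5, and sum over $t$. By Lemmas B.2, B.3 and B.6, the regret averaged over the prior is at most
$$8H+2H^2\zeta T+O\Big(\frac{d^2H^2\iota^2T}\gamma+\gamma\,d^2H^2A\iota^3\Lambda\Big)=O\big(d^2H^2\iota^3\sqrt{A\Lambda T}\big). \tag{16}$$

It remains to remove the prior. Represent a learner by its realization plan, which assigns to each $(\mathcal H^{t-1},\pi^t)$ the weight $\prod_{i\le t}\sigma^i(\pi^i\mid\mathcal H^{i-1})$. There are countably many histories and $\Pi$ is finite. Realization plans therefore form a compact convex set in the product topology, and every such plan defines a learner.

Against a fixed $\omega$, the regret is linear in the plan, with coefficients of total absolute value at most $HT|\Pi|^T$. It is therefore continuous in the plan. It is also linear in the prior.

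Apply Lemma D.4 to realization plans and finitely supported priors. This gives one learner that satisfies (16) against every deterministic $(K,\zeta)$-restricted adversary. Conditioning on the adversary's randomness covers randomized adversaries. Finally, $\sqrt{\Lambda T}\le\sqrt{(K+\log|\Phi|)T}+\zeta T$. ∎

## Appendix C: Proofs of Theorems 4.1 and 4.2 (Lower Bounds)

**A block of contexts.** Let $\mathcal A=\{0,1\}$. At layer 1, all features equal the first basis vector $\mathbf e_1$ and the loss is zero. A *block* consists of $n$ states and a vector $w\in\{0,1\}^n$. At its $i$-th state, the layer-2 feature of action $a$ is $\mathbf e_1$ if $a=w_i$, and $\mathbf e_2$ otherwise.

To run the block for $N\ge n$ episodes, set $\mu_2=\mathbf e_1/n$ on its states and zero elsewhere. Draw the two coordinates of $g_2^t$ independently from $\mathrm{Ber}(\frac12-\varepsilon)$ and $\mathrm{Ber}(\frac12+\varepsilon)$, where $\varepsilon=\frac18\sqrt{n/N}$. These choices satisfy Definition 2.1.

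**Lemma C.1.** Suppose $w$ is uniform and independent of all the learner's information other than its observations in the block. Then the expected regret in the block against the policy $i\mapsto w_i$ is at least $\sqrt{nN}/16$.

**Proof.** State $i$ is visited $N/n$ times in expectation. Flipping $w_i$ changes the law of the observations by KL divergence at most $16\varepsilon^2N/n=1/4$. By Pinsker's inequality, the total variation distance is at most $1/2$. In each episode, the learner therefore chooses the wrong action with probability at least $1/4$, at expected cost $2\varepsilon$. The total is at least $N\varepsilon/2$. ∎

Below, $N=\lfloor T/K\rfloor$, and any leftover episodes have zero loss and unchanged transitions.

**Proof of Theorem 4.1.** Use one block, and let $\Phi$ contain all $2^n$ choices of $w$. Running it for $T$ episodes with a uniform $w$ forces regret $\sqrt{nT}/16$.

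Alternatively, fix $w=0$ and send every episode to one state. In each of $K$ phases, swap the coordinates of $g_2^t$ according to a fresh uniform bit. Each phase is an instance of Lemma C.1 with one context, so the regret is at least $K\sqrt N/16$. The larger of the two bounds is $\Omega(\sqrt{(K+n)T})$. ∎

**Proof of Theorem 4.2.** Use $K$ disjoint blocks, and identify feature maps with tuples $(w^1,\dots,w^K)$. Draw the true map $(\bar w^1,\dots,\bar w^K)$ uniformly, and define
$$\Phi_k=\{(\bar w^1,\dots,\bar w^{k-1},w,0,\dots,0):w\in\{0,1\}^n\},\qquad\Phi=\bigcup_{k=1}^K\Phi_k.$$
The true map belongs to $\Phi_K$, and $|\Phi|\le K2^n\le2^{2n}$.

In phase $k$, run block $k$ for $N$ episodes, and answer every oracle call with $\Phi_1\cup\dots\cup\Phi_k$. This answer is valid. Only the first $k$ blocks have been visited, and on those blocks every member of a later $\Phi_j$ agrees with a member of $\Phi_k$.

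The oracle's answers up to phase $k$ and the data from earlier phases are independent of $\bar w^k$. Lemma C.1 therefore applies in every phase. The expected regret against the single policy given by $\bar w$ is at least
$$K\sqrt{nN}/16=\Omega(\sqrt{KnT}).$$
Some fixed $\bar w$ attains this bound. ∎

## Appendix D: Helper Results

**Lemma D.1 (Barycentric spanners; Awerbuch and Kleinberg, 2008).** Every nonempty bounded set $U\subset\mathbb R^d$ contains $z_1,\dots,z_d$, possibly with repetitions, such that each $z\in U$ equals $\sum_jc_jz_j$ with $|c_j|\le2$. If $U$ is finite, one may take $|c_j|\le1$.

**Lemma D.2 (Performance difference).** In an MDP with bounded costs and optimal $Q$-functions $Q^\star_h$, the suboptimality of a policy $\pi$ is $\sum_h\mathbb E^\pi\mathrm{gap}_{Q_h^\star}(x_h,a_h)$. If $\|u_h-Q_h^\star\|_\infty\le4/T$ for all $h$, this sum is within $8H/T$ of $\sum_h\mathbb E^\pi\mathrm{gap}_{u_h}(x_h,a_h)$. In particular, the greedy policy for $u$ is $8H/T$-optimal.

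**Proof.** Telescope the optimal value function along the trajectory. The two gaps differ by at most $8/T$ pointwise. ∎

**Lemma D.3 (Hellinger distance).** $\mathrm{Hel}$ is a metric, $\mathrm{Hel}^2$ is jointly convex, $\mathrm{TV}\le\mathrm{Hel}$, and $\mathrm{Hel}^2\le\mathrm{KL}$. For any statistic $S$ with finite second moments,
$$|\mathbb E_PS-\mathbb E_QS|^2\le2\,\mathrm{Hel}^2(P,Q)\,(\mathbb E_PS^2+\mathbb E_QS^2).$$

**Proof.** The first four facts are standard. For the last, write $P-Q=(\sqrt P-\sqrt Q)(\sqrt P+\sqrt Q)$ and apply Cauchy–Schwarz. ∎

**Lemma D.4 (Sion, 1958).** Let $\mathcal P$ and $\mathcal Q$ be convex subsets of topological vector spaces, with $\mathcal P$ compact. If $f$ is convex and continuous in its first argument, and concave and continuous in its second, then $\min_{\mathcal P}\sup_{\mathcal Q}f=\sup_{\mathcal Q}\min_{\mathcal P}f$.
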